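# The Gaussian kernel on arbitrary subsets of spheres and projective spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sphere or a projective space, no choice of parameter makes the Gaussian kernel positive definite. Data, however, occupy only a subset of the space, and one may hope that the kernel is positive definite on a well-chosen subset, such as a short curve or a rapidly converging sequence. We show that an infinite subset carries a positive definite Gaussian kernel if and only if it lies on a minimising geodesic. More precisely, for a bounded parameter, every sufficiently large data set with a positive semi-definite Gram matrix is close to such a geodesic. Moreover, unless a set is covered by finitely many closed geodesics, its Gram matrices have arbitrarily many negative eigenvalues.

## 1 Introduction

Directions, axes and planar shapes are naturally represented by points of spheres and projective spaces. Kernel methods for such data require a positive definite (PD) kernel. The simplest candidate is the Gaussian kernel $\exp(-\lambda d^2)$, where $d$ is the geodesic distance.

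By [15], this kernel is PD for every $\lambda>0$ exactly when the space embeds isometrically in a Hilbert space. This excludes all non-Euclidean complete Riemannian manifolds [7], [11]. Da Costa, Mostajeran and Ortega [4] show that on the circle, and hence on spheres, projective spaces and Grassmannians, it is PD for no $\lambda$ at all. The case of the circle also follows from [18], [8]. The conclusion is extended to closed manifolds that are not simply connected in [12], and to compact symmetric spaces in [5].

These results concern the whole space, whereas an algorithm only sees the data. Following [6], the discussion in [4] suggests that conditions on the spread of the data might restore positive definiteness, and points to the difficulty caused by data that keep arriving. We therefore ask: *on which infinite subsets of a sphere is the Gaussian kernel PD for some parameter?* The subset may be chosen freely. It may be arbitrarily small, and it need not contain an arc or three points of a common geodesic.

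We first collect some facts about kernels, and extend the Gaussian kernel to complex points. We then determine the complex curves on which it is PD. Finally, we deduce that the only infinite subsets in question are the subsets of minimising geodesics (Corollary 2). This follows from a uniform statement about finite data sets (Theorem 3). We also show that allowing finitely many negative eigenvalues gains very little (Theorem 4).

We are not aware of earlier results for arbitrary subsets, but several of our tools are classical. The continuation of a feature map along paths is due to Calabi [2]. The growth argument in Lemma 3 is modelled on Borel's theorem on sums of exponentials and on Kolmogorov's inequality for conjugate functions. The description of the Euclidean Gaussian kernel's feature space by entire functions can be found in [16].

## 2 Kernels

**Definition 1.** A *kernel* on a set $X$ is a map $K:X\times X\to\mathbb C$ with $K(y,x)=\overline{K(x,y)}$. Its *index* on $E\subset X$ is the supremum of the number of negative eigenvalues of the Gram matrices $(K(x_k,x_l))_{k,l}$ with $x_1,\dots,x_N\in E$. It is *PD* on $E$ if this index is $0$. A kernel on an open subset of $\mathbb C^m$ is *holomorphic* if $K(z,w)$ is holomorphic in $(z,\bar w)$.

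A kernel $K$ of finite index is the reproducing kernel of a unique Pontryagin space of functions $\mathcal P(K)$, and these functions are holomorphic if $K$ is [1, Section 1.1]. For PD kernels, $\mathcal P(K)$ is the usual reproducing kernel Hilbert space.

**Proposition 1.** *Let $U'\subset U$ be non-empty connected open subsets of $\mathbb C$, and let $K$ be a holomorphic kernel of finite index on $U$. Then restriction is a bijection $\mathcal P(K)\to\mathcal P(K|_{U'})$.*

*Proof.* Restriction is injective by the identity theorem. Its image, with the transported inner product, is a Pontryagin space with reproducing kernel $K|_{U'}$. Now use uniqueness. $\square$

Let $B\subset\mathbb C^m$ be an open ball, and let $\mathcal A(B)$ be the Hilbert space of square-integrable holomorphic functions on $B$. For $w\in B$, define $\delta_w\in\mathcal A(B)$ by $\langle f,\delta_w\rangle=f(w)$. For $E\subset B$, write $V(E)$ for the closed span of $\{\delta_w:w\in E\}$.

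A holomorphic kernel $K$ on a neighbourhood of $\overline B$ defines the Hermitian form
$$Q_K(f)=\int_B\int_BK(z,w)f(w)\overline{f(z)}\,dw\,dz$$
on $\mathcal A(B)$. This form is given by a compact operator, and
$$Q_K\Big(\sum_w c_w\delta_w\Big)=\sum_{z,w}\bar c_zc_wK(z,w)$$
for finite sums. So the index of $K$ on $E$ equals the index of $Q_K$ on $V(E)$, meaning the supremum of the dimensions of negative definite subspaces.

The next proposition replaces a sequence of arbitrary sets by one analytic set. We refer to [3] for the standard facts on analytic sets used here and below.

**Proposition 2.** *Let $(E_j)$ be a sequence of subsets of $B$. After passing to a subsequence, there is an analytic subset $Z$ of $B$ with the following properties.*

*(i) If $f_j\to f$ in $\mathcal A(B)$ and $f_j$ vanishes on $E_j$, then $f$ vanishes on $Z$.*

*(ii) Let $\ell\ge0$, and let $Q_j\to Q$ be Hermitian forms on $\mathcal A(B)\oplus\mathbb C^\ell$, given by compact operators converging in norm. If each $Q_j$ has index at most $\kappa$ on $V(E_j)\oplus\mathbb C^\ell$, then $Q$ has index at most $\kappa$ on $V(Z)\oplus\mathbb C^\ell$.*

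*(iii) If $p\in B$ and $|E_j\cap U|\to\infty$ for every neighbourhood $U$ of $p$, then $p$ is a non-isolated point of $Z$.*

*Proof.* Let $P_j$ be the orthogonal projection onto $V(E_j)$. Pass to a subsequence such that $P_j\to P$ in the weak operator topology. Since $\|P_jf\|^2\to\langle Pf,f\rangle$, the space $\ker P$ consists exactly of the limits $f$ described in (i). Let $Z$ be its common zero set. This is an analytic set, and (i) holds.

For (ii), note that $V(Z)\subset(\ker P)^\perp=\overline{\operatorname{ran}P}$. Suppose that $Q$ has a negative definite matrix on some $\kappa+1$ vectors of $V(Z)\oplus\mathbb C^\ell$. After a small perturbation, these vectors have the form $(Ph_k,a_k)$. They are the weak limits of $(P_jh_k,a_k)$. By compactness, the matrices of $Q_j$ on the latter vectors converge to the matrix of $Q$. They are therefore eventually negative definite, a contradiction.

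For (iii), there are points of $E_j$ converging to $p$, so $p\in Z$. Suppose $p$ is isolated in $Z$. Choose $f^1,\dots,f^m\in\ker P$ successively, so that $f^k$ does not vanish identically on any positive-dimensional component of the germ of $\{f^1=\dots=f^{k-1}=0\}$ at $p$. This is possible because $\ker P$ is not a finite union of proper subspaces. Then $F=(f^1,\dots,f^m)$ has an isolated zero at $p$. It is a locally uniform limit of maps $F_j$ vanishing on $E_j$. By Rouché's theorem for holomorphic maps, the number of zeros of $F_j$ in a fixed small ball around $p$ is bounded for large $j$. This contradicts the hypothesis. $\square$

Taking a constant sequence gives the following.

**Corollary 1.** *Every $E\subset B$ is contained in an analytic subset $Z$ of $B$ such that $K$ has the same index on $E$ and on $Z$, and every polynomial vanishing on $E$ vanishes on $Z$.*

## 3 The Gaussian kernel

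For a metric space $(X,d)$ we use the notation of [4]:
$$\Lambda_+(X)=\{\lambda>0:\exp(-\lambda d^2)\text{ is PD on }X\}.$$
This set is closed under addition, because products of PD kernels are PD. Subsets always carry the restricted metric. Our starting point is the following result.

**Theorem 1 (Da Costa, Mostajeran and Ortega [4]).** *If a circle with its intrinsic metric embeds isometrically in $X$, then $\Lambda_+(X)=\varnothing$.*

From now on, $M$ is a compact symmetric space of rank one, scaled to have diameter $\pi$. That is, $M$ is a sphere $S^n$, a projective space $\mathbb{RP}^n$, $\mathbb{CP}^n$ or $\mathbb{HP}^n$, or the Cayley plane. A *segment* is a minimising geodesic of length $\pi$ in $M$. Every minimising geodesic extends to a segment.

We regard $M$ as a real algebraic subset of some $\mathbb R^m$, in such a way that
$$|x-y|=2\sin\big(d(x,y)/2\big)\qquad(x,y\in M).\tag{1}$$
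For $S^n$ this is the unit sphere. For a projective space it is the set of Hermitian idempotent matrices of trace one, with the Frobenius norm, dilated by $\sqrt2$ [17].

Put $q(v)=v_1^2+\dots+v_m^2$ for $v\in\mathbb C^m$, and
$$c(s)=\cos\sqrt s,\qquad \psi(s)=4\arcsin^2(\sqrt s/2).$$
The function $c$ is entire. The function $\psi$ is holomorphic on $\mathbb C\setminus[4,\infty)$, negative on $(-\infty,0)$, and satisfies $c(\psi(s))=1-s/2$. Since
$$\operatorname{Re}q(z-\bar w)\le|\operatorname{Re}z-\operatorname{Re}w|^2,$$
the formula
$$K_\lambda(z,w)=\exp\big(-\lambda\,\psi(q(z-\bar w))\big)\tag{2}$$
defines a holomorphic kernel on every open subset of $\mathbb C^m$ of diameter less than $2$, however far it lies from $\mathbb R^m$. By (1), it agrees with the Gaussian kernel at points of $M$.

We will need to recover the squared distance from analytic continuations of the kernel.

**Proposition 3.** *Let $G$ and $u$ be holomorphic on a simply connected domain $\Omega\subset\mathbb C$. Suppose that on a small disc we have $G=e^{-\lambda D}$ and $u=c(D)$, with $D$ holomorphic. Then $D$ extends holomorphically to $\Omega$.*

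*Proof.* The function $D$ continues along every path avoiding the zeros of $G$, and both identities persist. Suppose $G$ has a zero of order $k$. Continuing $D$ along loops around this zero, we obtain
$$c\big(D(\zeta)+2\pi ikn/\lambda\big)=u(\zeta)$$
at a fixed point $\zeta$, for all $n\in\mathbb Z$. This is impossible, because $|c(s)|\ge\sinh|\operatorname{Im}\sqrt s|$ tends to infinity along vertical lines. So $G$ has no zeros, and the claim follows. $\square$

## 4 The Gaussian kernel on complex curves

In this section we fix $\lambda>0$ and an integer $\kappa\ge0$. A subset of $\mathbb C^m$ of diameter less than $2$ is *admissible* if $K_\lambda$ has index at most $\kappa$ on it.

A *branch* is an irreducible germ of a one-dimensional analytic set in $\mathbb C^m$. It is admissible if it has an admissible representative. Every analytic germ of positive dimension contains a branch.

A *complex circle* is the image of a map
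$$\gamma(t)=o+e_1\cos t+e_2\sin t\qquad(t\in\mathbb C),\tag{3}$$
where $o,e_1,e_2\in\mathbb R^m$ and $e_1,e_2$ are orthonormal. It is a smooth irreducible algebraic curve, invariant under conjugation, and its set of real points is $\gamma(\mathbb R)$. A branch is *circular* if it is a germ of a complex circle.

**Theorem 2.** *Every admissible analytic set has dimension at most one, and every admissible branch is circular.*

*Proof.* We start with the dimension.

**Lemma 1.** *Let $H\subset\mathbb C^m$ be a complex affine subspace. Suppose that every admissible branch lying in a proper affine subspace of $H$ is circular. Then every admissible analytic set in $H$ has dimension at most one.*

*Proof.* Otherwise $H$ contains an admissible complex manifold of dimension at least two. Take a non-real point $z$ on it, and a hyperplane $H'$ of $H$ that contains $z$ but not $\bar z$. The intersection of the manifold with $H'$ contains a branch at $z$, which is circular by hypothesis. By the identity theorem, the whole complex circle lies in $H'$. But this circle contains $\bar z$. $\blacksquare$

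By Lemma 1 with $H=\mathbb C^m$, it suffices to prove the statement about branches. Suppose it is false. Let $H$ be an affine subspace of least dimension containing an admissible branch that is not circular. Lemma 1 applies to $H$.

The Puiseux parametrisations are the charts of a Hausdorff complex structure on the set of all branches. The map $z$ that sends a branch to its base point is holomorphic and nowhere locally constant. If $Z$ is a one-dimensional analytic subset of a ball $B$, its branches form an open subset $\widetilde Z$. This is the normalisation of the one-dimensional part of $Z$, so $z:\widetilde Z\to B$ is proper with finite fibres.

The admissible branches in $H$ form an open set. Let $R$ be a connected component of this set containing a non-circular branch. The next lemma says that $R$ has no boundary at finite distance.

**Lemma 2.** *Let $\sigma:[0,1)\to R$ be a path such that $z(\sigma(t))$ converges in $\mathbb C^m$ as $t\to1$. Then $\sigma(t)$ converges in $R$.*

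*Proof.* Let $B$ be the ball of radius $1/2$ around the limit. We may assume that $z\circ\sigma$ stays in $B$. Apply Corollary 1 to an admissible representative of $\sigma(0)$ in $B\cap H$. The resulting set $Z$ is admissible and lies in $H$, so it has dimension one.

The set $\widetilde Z$ contains $\sigma(0)$. It is open in $z^{-1}(B)$, and it is closed there by properness. Hence $\sigma$ stays in $\widetilde Z$. By properness again, the limit set of $\sigma$ is a non-empty connected subset of a finite fibre. Thus $\sigma$ converges to an admissible branch in $H$, which belongs to $R$. $\blacksquare$

Since $z$ is not constant, the universal cover of $R$ is $\Omega=\{|\zeta|<r_0\}$, with $r_0=1$ or $r_0=\infty$. We write $z:\Omega\to\mathbb C^m$ also for the lifted map, and arrange that $z(0)\notin\mathbb R^m$.

Let $\mathcal M_r$ denote the mean over $|\zeta|=r$. For $f$ holomorphic on $\Omega$, let $T(r,f)=\mathcal M_r\log^+|f|$ be its Nevanlinna characteristic, which is non-decreasing in $r$. A function of bounded characteristic is constant if $r_0=\infty$, and has finite radial limits almost everywhere if $r_0=1$ [9].

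It follows that some coordinate of $z$ has unbounded characteristic. Indeed, otherwise $r_0=1$ and $z$ converges along some radius. By Lemma 2, the projection of this radius converges in $R$. Since $\Omega\to R$ is a covering, the radius then converges in $\Omega$, which is absurd.

Let $\Delta\subset\Omega$ be a disc centred at $0$ with $z(\Delta)$ admissible. Define
$$u(\zeta,\omega)=1-\tfrac12\,q\big(z(\zeta)-\overline{z(\bar\omega)}\big)\qquad(\zeta\in\Omega,\ \omega\in\Delta).$$
This is a finite sum of products of a holomorphic function of $\zeta$ and a holomorphic function of $\omega$.

Up to a term independent of $\zeta$, the difference $u(\zeta,\omega)-u(\zeta,0)$ is the Hermitian product $\langle z(\zeta),z(\bar\omega)-z(0)\rangle$. By the identity theorem, the span of the vectors $z(\bar\omega)-z(0)$ contains every $z(\zeta)-z(0)$. So each coordinate of $z$ is a linear combination of $1$ and finitely many functions $u(\cdot,\omega)$. Therefore
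$$\text{some }u(\cdot,\omega)\text{ has unbounded characteristic.}\tag{4}$$

On $\Delta\times\Delta$ we have $u=c(\Theta)$, where
$$\Theta(\zeta,\omega)=\psi\big(q(z(\zeta)-\overline{z(\bar\omega)})\big).$$
We claim that $\Theta$ extends holomorphically to $\Omega\times\Delta$.

On every sufficiently small disc of $\Omega$, the kernel $K_\lambda(z(\cdot),z(\cdot))$ is holomorphic and has finite index. For fixed $\omega$, the function $e^{-\lambda\Theta(\cdot,\omega)}=K_\lambda(z(\cdot),z(\bar\omega))$ belongs to the Pontryagin space of this kernel on $\Delta$. By Proposition 1, it continues along every chain of such discs: at each step, restrict to the overlap and extend to the next disc. By the monodromy theorem it extends to $\Omega$. By Proposition 3, so does $\Theta(\cdot,\omega)$. As $\Theta$ is jointly holomorphic on $\Delta\times\Delta$, Hartogs' lemma [10, Lemma 2.2.11] shows that it is jointly holomorphic on $\Omega\times\Delta$. This proves the claim.

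The existence of $\Theta$ on all of $\Omega\times\Delta$, together with (4), is very restrictive.

**Lemma 3.** *Near any point where $\Theta\neq0$, a holomorphic square root $\theta$ of $\Theta$ has the form $\theta(\zeta,\omega)=f(\zeta)+g(\omega)$.*

*Proof.* Write $u=\sum_{k=1}^Ja_k(\zeta)b_k(\omega)$, with $b_1,\dots,b_J$ linearly independent, and set
$$T(r)=1+\sum_kT(r,a_k).$$
By (4), $T(r)\to\infty$ as $r\to r_0$. Call a holomorphic function $h$ on $\Omega$ *small* if $T(r,h)=o(T(r))$. Small functions form an algebra. By Jensen's formula, a holomorphic quotient of small functions is small. The functions $a_k$ are not all small.

*Step 1: every $\partial_\omega^k\Theta(\cdot,\omega_0)$, with $k\ge0$ and $\omega_0\in\Delta$, is small.* Consider the even function
$$\varphi(x+iy)=|y|-\operatorname{Re}\sqrt{1+|y|+ix},$$
with the principal square root. It is harmonic off the real axis. Near the axis, $\varphi_0(x,y)=y-\operatorname{Re}\sqrt{1+y+ix}$ is harmonic and increasing in $y$, so $\varphi=\max\{\varphi_0(x,y),\varphi_0(x,-y)\}$ there. Hence $\varphi$ is subharmonic. The function $s\mapsto\varphi(\sqrt s)$ is then well defined, continuous, and subharmonic off $0$. So it is subharmonic on $\mathbb C$.

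We have $\sinh|y|\le|\cos(x+iy)|$, and $\operatorname{Re}\sqrt w\ge\sqrt{|w|/2}$ when $\operatorname{Re}w>0$. These give
$$\varphi(\sqrt s)\le\log\big(1+2|c(s)|\big)-2^{-1/2}|s|^{1/4}.$$
The sub-mean value inequality for $\varphi(\sqrt{\Theta(\cdot,\omega)})$ now yields
$$2^{-1/2}\mathcal M_r|\Theta(\cdot,\omega)|^{1/4}\le\mathcal M_r\log\big(1+2|u(\cdot,\omega)|\big)-\varphi\big(\sqrt{\Theta(0,\omega)}\big)\le C\,T(r),\tag{5}$$
locally uniformly in $\omega$.

Let $\Delta'\subset\Delta$ be a closed disc centred at $\omega_0$. By Cauchy's estimate and the subharmonicity of $|\Theta(\zeta,\cdot)|^{1/4}$,
$$|\partial_\omega^k\Theta(\zeta,\omega_0)|^{1/4}\le C'\int_{\Delta'}|\Theta(\zeta,\omega)|^{1/4}\,dA(\omega),$$
where $dA$ is area measure and $C'$ does not depend on $\zeta$. Taking means, and using (5) and the concavity of the logarithm, we get
$$T\big(r,\partial_\omega^k\Theta(\cdot,\omega_0)\big)\le4\log\big(1+C''T(r)\big)=o(T(r)).$$

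*Step 2: $e^{i\theta(\zeta,\cdot)}$ and $e^{-i\theta(\zeta,\cdot)}$ lie in the span of the $b_k$.* Let $Wh$ be the Wronskian of $b_1,\dots,b_J,h$ in the variable $\omega$. Then $W$ is a linear differential operator with holomorphic coefficients. On any disc, the holomorphic solutions of $Wh=0$ are exactly the linear combinations of the $b_k$.

Work on a bidisc where $\theta$ is defined and non-zero. Using $\theta^2=\Theta$ and $\partial_\omega\theta=\theta\,\partial_\omega\Theta/(2\Theta)$ repeatedly, we find an integer $n\ge0$ such that
$$\Theta^n\,We^{\pm i\theta}=(\alpha\pm i\theta\beta)e^{\pm i\theta}.\tag{6}$$
Here $\alpha$ and $\beta$ are polynomials in $\Theta,\partial_\omega\Theta,\partial_\omega^2\Theta,\dots$, whose coefficients are holomorphic functions of $\omega\in\Delta$. Thus $\alpha$ and $\beta$ are holomorphic on $\Omega\times\Delta$. By Step 1, they are small for each fixed $\omega$.

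Since $W\cos\theta=Wu=0$, equation (6) gives $\alpha\cos\theta=\theta\beta\sin\theta$. Squaring,
$$(\alpha^2+\Theta\beta^2)\,u^2=\Theta\beta^2,$$
and this identity holds on all of $\Omega\times\Delta$.

Suppose that $\alpha^2+\Theta\beta^2\not\equiv0$. Then $u(\cdot,\omega)^2$, and hence $u(\cdot,\omega)$, is small for all $\omega$ in a non-empty open set. Choose $\omega_1,\dots,\omega_J$ in this set with $\det(b_k(\omega_l))\ne0$. Solving for the $a_k$ shows that they are all small, a contradiction.

So $(\alpha+i\theta\beta)(\alpha-i\theta\beta)\equiv0$. By (6), one of the functions $We^{\pm i\theta}$ vanishes identically. Their sum is zero, so both do.

*Step 3: conclusion.* By Step 2, each $e^{i\theta(\zeta,\cdot)}$ is a unit of the integral domain $\mathbb C[b_1,\dots,b_J]$. By the unit theorem of Rosenlicht and Samuel [13], [14], the units of a finitely generated $\mathbb C$-algebra without zero divisors form a finitely generated group modulo $\mathbb C^\times$. So the functions $e^{i\theta(\zeta,\cdot)}$ fall into countably many classes modulo constant factors. For fixed $\omega$ and $\omega_0$, the holomorphic function $\theta(\cdot,\omega)-\theta(\cdot,\omega_0)$ therefore takes countably many values, and is constant. $\blacksquare$

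For $\zeta$ near $0$ we have $\Theta(\zeta,\bar\zeta)=\psi(-4|\operatorname{Im}z(\zeta)|^2)<0$. So Lemma 3 applies at $(0,0)$, and $f(\zeta)+g(\bar\zeta)$ is purely imaginary. The holomorphic function $f(\zeta)+\overline{g(\bar\zeta)}$ is then an imaginary constant. Moving half of this constant from $f$ to $g$, we may take it to be zero. The identity $u=\cos\theta$ becomes
$$q\big(z(\zeta)-\overline{z(\eta)}\big)=2-2\cos\big(f(\zeta)-\overline{f(\eta)}\big).\tag{7}$$
Applying $\partial_\zeta\partial_{\bar\eta}$ gives
$$\langle z'(\zeta),z'(\eta)\rangle=f'(\zeta)\overline{f'(\eta)}\cos\big(f(\zeta)-\overline{f(\eta)}\big).$$
So $f$ is not constant. Near a point where $f'\ne0$, write $z=\gamma\circ f$. Then
$$\langle\gamma'(s),\gamma'(t)\rangle=\cos(s-\bar t).\tag{8}$$

Applying $(\partial_s^2+1)(\partial_{\bar t}^2+1)$ and setting $s=t$, we find $\gamma'''+\gamma'=0$. Thus $\gamma$ has the form (3), so far with complex vectors $o,e_1,e_2$. By the identity theorem, (8) and the identity $q(\gamma(s)-\overline{\gamma(t)})=2-2\cos(s-\bar t)$ from (7) hold for all $s,t\in\mathbb C$.

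For real $s=t$, the second identity says that $\operatorname{Im}\gamma(t)=0$. So $o,e_1,e_2$ are real, and by (8) the vectors $e_1,e_2$ are orthonormal. Hence $z$ maps an open subset of $\Omega$, and therefore all of $\Omega$, into a complex circle. Every branch in $R$ is then circular, contrary to the choice of $R$. $\square$

## 5 The Gaussian kernel on subsets of spheres and projective spaces

We now return to real data. The following theorem makes no assumption on how the points are sampled or separated.

**Theorem 3.** *For all $L>0$ and $\varepsilon>0$ there is $N=N(M,L,\varepsilon)$ with the following property. If $A\subset M$ has at least $N$ points and $\Lambda_+(A)\cap(0,L]\ne\varnothing$, then $A$ lies in the $\varepsilon$-neighbourhood of a segment.*

*Proof.* Suppose not. Then there are sets $A_j$ with $|A_j|\ge j$, none lying in the $\varepsilon$-neighbourhood of a segment, and parameters $\lambda_j\in\Lambda_+(A_j)\cap(0,L]$. Replacing $\lambda_j$ by an integer multiple, we may assume instead that $\lambda_j\in[L,2L]$. We pass to subsequences without changing notation, and assume $\lambda_j\to\lambda$.

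As $M$ is compact, there is $\ell$ such that each $A_j$ contains an $\varepsilon/2$-net $y_j^1,\dots,y_j^\ell$ of itself, with repetitions allowed. We may assume that $y_j^k\to y^k$. It suffices to show that $y^1,\dots,y^\ell$ lie on one segment.

We may also assume that the uniform probability measures on $j$ chosen points of $A_j$ converge weakly. Let $p$ be in the support of the limit. Then $|A_j\cap U|\to\infty$ for every neighbourhood $U$ of $p$.

The points $y^k$ may lie in the cut locus of $p$, where (2) is not defined. We therefore use positive definiteness to extend the kernel. Let $B_0\subset\mathbb C^m$ be the ball of radius $1/2$ around $p$. For a finite sum $h=\sum c_x\delta_x\in\mathcal A(B_0)$ with $x\in A_j\cap B_0$, the Cauchy–Schwarz inequality gives
$$\Big|\sum_x\bar c_xe^{-\lambda_jd(x,y_j^k)^2}\Big|^2\le Q_{K_{\lambda_j}}(h)\le C^2\|h\|^2,$$
with $C$ independent of $j$. By the Riesz representation theorem, there is $g_j^k\in\mathcal A(B_0)$ of norm at most $C$ such that
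$$g_j^k(x)=e^{-\lambda_jd(x,y_j^k)^2}\qquad(x\in A_j\cap B_0).$$

By Montel's theorem we may assume that $g_j^k\to g^k$ locally uniformly. Then $g^k(p)=e^{-\lambda d(p,y^k)^2}>0$. Choose a ball $B$ around $p$, with $\overline B\subset B_0$, such that every $g^k$ has positive real part on $\overline B$. With the principal logarithm, the functions $D_j^k=-\lambda_j^{-1}\log g_j^k$ are defined on $B$ for large $j$. They converge uniformly to $D^k=-\lambda^{-1}\log g^k$.

Apply Proposition 2 to $E_j=A_j\cap B$, and let $Z$ be the resulting analytic set. By (ii) it is admissible with $\kappa=0$, and by (iii) it contains a branch at $p$. By Theorem 2, there is a map $\gamma$ as in (3) with $\gamma(0)=p$ and $\gamma(t)\in Z$ for small $t\in\mathbb C$.

By (i), the polynomials defining $M$ vanish on $Z$, and hence on $\gamma(\mathbb C)$. So $\gamma(\mathbb R)\subset M$. By (1),
$$d(\gamma(s),\gamma(t))=|s-t|\qquad(s,t\in\mathbb R,\ |s-t|\le\pi),\tag{9}$$
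so $\gamma$ is a closed geodesic. The function $c(D_j^k(z))-1+\frac12q(z-y_j^k)$ also vanishes on $E_j$. So (i) gives, for small $t$,
$$c\big(D^k(\gamma(t))\big)=1-\tfrac12\,q(\gamma(t)-y^k).\tag{10}$$
The right-hand side is a real trigonometric polynomial of degree at most one.

Next consider the following forms on $\mathcal A(B)\oplus\mathbb C^\ell$:
$$Q_j(h,a)=Q_{K_{\lambda_j}}(h)+2\operatorname{Re}\sum_ka_k\langle g_j^k,h\rangle+\sum_{k,l}\bar a_ka_l\,e^{-\lambda_jd(y_j^k,y_j^l)^2}.$$
They are non-negative on $V(E_j)\oplus\mathbb C^\ell$, because the Gaussian kernel is PD on $A_j$. By (ii), their limit is non-negative on $V(Z)\oplus\mathbb C^\ell$. Hence some Hilbert space contains unit vectors $v_1,\dots,v_\ell$, and unit vectors $\Phi(t)$ for small real $t$, such that
$$\langle\Phi(s),\Phi(t)\rangle=e^{-\lambda(s-t)^2},\qquad\langle v_k,\Phi(t)\rangle=g^k(\gamma(t)),\qquad\langle v_k,v_l\rangle=e^{-\lambda d(y^k,y^l)^2}.\tag{11}$$

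Let $\nu$ be the centred normal law of variance $2\lambda$. The functions $\xi\mapsto e^{it\xi}$, for $t$ in any interval, span a dense subspace of $L^2(\nu)$ and have the same inner products as the $\Phi(t)$. So we may identify the closed span of the $\Phi(t)$ with $L^2(\nu)$, and set $\Phi(t)=e^{it\xi}$ for all real $t$.

Fix $k$, and let $v$ be the projection of $v_k$ onto $L^2(\nu)$. The function
$$G(t)=\int v(\xi)e^{-it\xi}\,d\nu(\xi)$$
is entire, satisfies $|G(t)|\le e^{2\lambda|t|^2}$, and equals $\langle v_k,\Phi(t)\rangle$ for real $t$. By the Riemann–Lebesgue lemma, it tends to zero along $\mathbb R$.

By (10) and Proposition 3, $D=D^k\circ\gamma$ extends to an entire function with $G=e^{-\lambda D}$. Since $\operatorname{Re}D(t)\ge-2|t|^2$, the Borel–Carathéodory inequality shows that $D$ is a polynomial of degree at most two. It is not constant, since $G$ tends to zero.

Let $\theta$ be a holomorphic square root of $D$ on a half-plane $\operatorname{Re}t>t_0$. By (10), $\cos\theta$ is $2\pi$-periodic. So
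$$\theta(t+2\pi)=\pm\theta(t)+2\pi n$$
for a fixed sign and a fixed integer $n$. As $\operatorname{Re}t\to\infty$, we have $|\theta(t)|\to\infty$ and $\theta(t+2\pi)/\theta(t)\to1$, so the sign is $+$. Then $\theta'$ is periodic and has a finite limit as $\operatorname{Re}t\to\infty$, so it is constant.

Thus $\theta(t)=n(t-\tau_k)$, with $n\neq0$ and $\tau_k\in\mathbb C$. As $\cos\theta$ is a real trigonometric polynomial of degree at most one, $n=\pm1$ and $\tau_k$ is real. Setting $t=\tau_k$ in the continuation of (10) gives $y^k=\gamma(\tau_k)$. Also $\langle v_k,\Phi(\tau_k)\rangle=G(\tau_k)=1$, so $v_k=\Phi(\tau_k)$.

Finally, (11) gives $|\tau_k-\tau_l|=d(y^k,y^l)\le\pi$ for all $k,l$. By (9), the points $y^k=\gamma(\tau_k)$ lie on one segment, which is the required contradiction. $\square$

This answers the question of the introduction.

**Corollary 2.** *For an infinite subset $A$ of $M$, the following are equivalent:*

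1. $\Lambda_+(A)\ne\varnothing$.
2. $\Lambda_+(A)=(0,\infty)$.
3. *$A$ is contained in a minimising geodesic.*

*Moreover, if $x_1,x_2,\dots$ are distinct points of $M$ that do not all lie on one minimising geodesic, then*
$$\inf\Lambda_+(\{x_1,\dots,x_N\})\to\infty\quad\text{as }N\to\infty.$$

*Proof.* The infimum is non-decreasing in $N$. If it is bounded, Theorem 3 places $\{x_1,\dots,x_N\}$ within distance $\varepsilon_N\to0$ of some segment. The segments form a compact family in the Hausdorff metric, and any limit of these segments contains all the points. This proves the last statement, and the same argument shows that 1 implies 3. A minimising geodesic is isometric to a real interval, so 3 implies 2. Clearly 2 implies 1. $\square$

One might try to repair the kernel by adding a correction of finite rank. This can only succeed if the index is finite.

**Theorem 4.** *Let $A\subset M$ and $\lambda>0$. If $\exp(-\lambda d^2)$ has finite index on $A$, then $A$ is contained in a finite union of closed geodesics.*

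*Proof.* Let $p\in M$, and let $B$ be the ball of radius $1/2$ around $p$. Apply Corollary 1 to $A\cap B$. By Theorem 2, the germ of $Z$ at $p$ is empty, a point, or a finite union of circular branches. The polynomials defining $M$ vanish on the corresponding complex circles. As in (9), the real points of each circle form a closed geodesic of $M$. So near $p$, the set $A$ is covered by finitely many closed geodesics. Now use the compactness of $M$. $\square$

Several geodesics may be needed. Take two half great circles of $S^3$ lying in orthogonal planes of $\mathbb R^4$. The Gaussian kernel is PD on each of them and constant between them, so its index on their union is at most one.

The spaces $M$ are the only symmetric spaces of dimension at least two for which Corollary 2 holds.

**Corollary 3.** *Let $X$ be a Riemannian symmetric space of dimension at least two. Every infinite subset $A\subset X$ with $\Lambda_+(A)\ne\varnothing$ lies on a geodesic if and only if $X$ is compact of rank one.*

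*Proof.* One direction is Corollary 2. If $X$ has rank at least two, a small disc in a flat is isometric to a Euclidean disc, and gives a counterexample.

If $X$ is non-compact of rank one, it contains an isometrically embedded hyperbolic plane, up to scale. On a horocycle parametrised by arc length, $d(x,y)=2\operatorname{arsinh}\sqrt s$ with $s=(x-y)^2/4$. We have the standard identity
$$\operatorname{arsinh}^2\sqrt s=\int_0^1\frac{\log\big(1+s(1-t^2)\big)}{1-t^2}\,dt,$$
which is checked by differentiating in $s$. So the Gaussian kernel on the horocycle is a pointwise limit of products of kernels $(1+a(x-y)^2)^{-b}$ with $a,b>0$. These are mixtures of Euclidean Gaussian kernels, and hence PD. The horocycle therefore has $\Lambda_+=(0,\infty)$. $\square$

## 6 Discussion

Theorem 1 leaves open the possibility that the Gaussian kernel fails on a sphere only because the data go all the way around it. Corollary 2 shows that it already fails, for every parameter, on every infinite subset that does not lie on a minimising geodesic. Confining the data to a small cap, or to a curved submanifold, does not help. For a stream of distinct points, the parameter must tend to infinity unless the whole stream lies on a minimising geodesic. Any condition on the spread of the data of the kind sought in [6] must therefore, for a bounded parameter, either limit the number of points or force them towards a geodesic.

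The neighbourhood in Theorem 3 cannot be removed when $\dim M\ge2$. Any finite subset of a segment has a strictly positive definite Gram matrix, and this persists under small perturbations. Our proof uses compactness and gives no explicit value of $N(M,L,\varepsilon)$. It would be useful to know how this number grows with $L$ and $1/\varepsilon$.

The horocycle shows that the sign of the curvature matters. In the hyperbolic analogue of (2), the singularities of the kernel meet the diagonal of $\mathbb C^m$, so the proof of Lemma 2 does not apply. We leave open the description of the subsets with $\Lambda_+\neq\varnothing$ in hyperbolic spaces, and in Grassmannians of rank at least two.
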